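# Entropy Regularization Removes Spurious Maxima from Empirical Policy Gradient Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** If every state has positive initial probability, the objective of a tabular Markov decision process has no spurious local maxima. A policy gradient method trained on $n$ fixed simulator seeds ascends a different, empirical objective. We determine how $n$ must scale with the number of states for this objective to inherit the property. Consider $S$ states, $A$ actions, discount factor $\gamma$ and a uniform initial distribution. The empirical objective converges uniformly once $n$ is nearly linear in $S$, yet excluding bad local maxima takes $\tilde\Theta(S^2)$ seeds. Entropy regularization lowers the exponent from two to one. At temperature $\lambda$, for every process and every simulator, $\tilde O(SA\cdot\mathrm{poly}(1/(1-\gamma),1/\lambda))$ seeds suffice for the empirical objective to have exactly one stationary point in the whole policy space. This point is a non-degenerate maximum close to the population optimum. The result holds at sample sizes where the empirical action values provably fail to converge uniformly. After a small random linear perturbation, $\tilde O(SA/((1-\gamma)^5\lambda^2))$ seeds suffice, and the resulting threshold $\tilde\Theta(S\min\{S,\lambda^{-2}\})$ is tight in both $S$ and $\lambda$.

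**Keywords:** Reinforcement Learning · Policy Gradient · Optimization Landscape · Entropy Regularization · Sample Complexity.

## 1 Introduction

Policy gradient (PG) methods [1,2] maximize a non-concave objective, and the usual explanation of their success is geometric. In a tabular Markov decision process (MDP) whose initial distribution covers all states, every stationary point is optimal [3,4,5]. With entropy regularization there is exactly one [6]. These facts concern the population objective. A learner often has only a finite stock of environment randomness, such as fixed simulator scenarios [7,8] or fixed training levels [9]. PG then ascends the average return over $n$ seeds. The seed acts as a hidden variable, so this average need not be the value of an MDP on the same states, and the population arguments do not apply.

Liu [10] asked how the stationary points of an empirical PG objective relate to those of the population objective. Adapting the method of Mei, Bai and Montanari [11], that paper states uniform convergence at the rate $\sqrt{SA/n}$ on a parameter ball. It also states a correspondence between stationary points with curvature at least $\zeta$, for $n\gtrsim SA/\zeta^2$. This leaves the tabular question open. The law of a trajectory depends on the policy, so the samples must be coupled across policies before they define a landscape. Softmax Hessians are singular. After regularizing and removing the redundant logits, one still has $\zeta=O(1/S)$, which makes the sample requirement cubic in $S$. Finally, a correspondence near non-degenerate points does not exclude bad maxima elsewhere.

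We answer the global question for fixed seeds. Without regularization, a quadratic number of seeds is sufficient (Theorem 1) and necessary (Theorem 2). Below that number there can be exponentially many bad local maxima. Our main result, Theorem 3, shows that with entropy regularization a nearly linear number of seeds leaves exactly one stationary point. Theorem 4 obtains the optimal dependence on the temperature after a small perturbation. Ahmed et al. [12] observed experimentally that entropy smooths policy optimization landscapes. We prove an effect of this kind that is purely statistical, since the population landscape is benign at every temperature.

Uniform convergence of values under fixed seeds goes back to [7,8]. Another line of work fits a transition model [13,14]. Its objective is again that of an MDP, so our question does not arise there. In supervised learning, Montanari and Saeed [15] use Kac–Rice formulas to study when high-dimensional empirical landscapes become trivial, and Wang et al. [16] show that benign nonsmooth landscapes need not survive sampling. Our main proof draws on sample compression [17] and algorithmic stability [18]. Its central step bounds the metric entropy of all stationary points that can be produced by changing a few seeds. The proof of Theorem 4 borrows objective perturbation [19], the noise distribution of [20], and the principle that differential privacy implies generalization [21].

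## 2 Preliminaries

Consider an MDP with $S$ states, $A\ge2$ actions, rewards $r(s,a)\in[0,1]$, discount factor $\gamma$ and initial distribution $\rho$. Put $H=1/(1-\gamma)$. Trajectories are not truncated. Let $\Pi$ be the set of all policies $\pi=(\pi_s)_s$, where $\pi_s=\pi(\cdot|s)$. Its tangent space is $\mathcal T=\{u:\sum_au(s,a)=0\text{ for all }s\}$. We write $\operatorname{osc}f=\max f-\min f$ and $L=\log(n/\delta)$, where $\delta\in(0,1/2)$ is a failure probability. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A *seed* $\omega$ labels every finite action sequence, or *node*, with a state. The empty sequence carries the initial state. We require only that, along each fixed action sequence, the labels have the law of the states of the MDP. The dependence between branches is arbitrary. Examples are PEGASUS scenarios [8] and trajectory trees [7], in which all transitions are drawn independently.

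Let $\mathbb E_{\pi,\omega}$ average over the actions $a_t\sim\pi_{s_t}$ with the seed fixed. For a temperature $\lambda\ge0$ and independent seeds $\omega_1,\dots,\omega_n$, define
$$V(\pi,\omega)=\mathbb E_{\pi,\omega}\sum_{t\ge0}\gamma^tc_t,\qquad c_t=r(s_t,a_t)-\lambda\log\pi(a_t|s_t),\qquad \hat V_n(\pi)=\frac1n\sum_{i=1}^nV(\pi,\omega_i).$$
This is the objective that REINFORCE ascends when each episode replays a uniformly chosen training seed. For any function of a seed, a hat denotes its sample average, and omitting $\omega$ denotes its expectation. Thus $V(\pi)$ is the usual regularized value. Let $\operatorname{gap}(\pi)$ be the suboptimality of $\pi$ for the *unregularized* population objective.

Let $Q_t(a)$ be $r(s_t,a)$ plus the conditional mean of $\sum_{k>t}\gamma^{k-t}c_k$, given the seed and the earlier actions, when $a$ is played at time $t$. Set
$$d_\pi(s,\omega)=\mathbb E_{\pi,\omega}\sum_t\gamma^t\mathbf 1\{s_t=s\},\qquad q_\pi(s,a,\omega)=\mathbb E_{\pi,\omega}\sum_t\gamma^t\mathbf 1\{s_t=s\}Q_t(a).$$
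Differentiating the path probabilities shows that the derivative of $V(\cdot,\omega)$ in a direction $u\in\mathcal T$ is $\langle g_\pi(\omega),u\rangle$, where
$$g_\pi(s,a,\omega)=q_\pi(s,a,\omega)-\lambda d_\pi(s,\omega)\log\pi(a|s).\tag{1}$$
In the population, $q_\pi(s,a)=d_\pi(s)Q^\pi(s,a)$, with $Q^\pi$ the regularized action value.

**Definition 1 (Stationary point).** *A policy $\pi$, of full support if $\lambda>0$, is stationary for $\hat V_n$ if $\langle\hat g_\pi,\pi'-\pi\rangle\le0$ for all $\pi'\in\Pi$.*

For $\lambda>0$ this means $\operatorname{osc}\hat g_\pi(s,\cdot)=0$ for all $s$, or equivalently that the softmax gradient vanishes. If every state starts some seed, every local maximizer on $\Pi$ is stationary. For $\lambda>0$ this uses the infinite slope of entropy at the boundary.

Define the *residual* $e_\pi(s)=\operatorname{osc}(Q^\pi(s,\cdot)-\lambda\log\pi_s)$. For any starting state $x$, the regularized performance difference identity [6] reads
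$$V^{\pi'}(x)-V^\pi(x)=\mathbb E^{\pi'}_x\sum_t\gamma^t\Big[\big\langle\pi'_{s_t}-\pi_{s_t},\,Q^\pi(s_t,\cdot)-\lambda\log\pi_{s_t}\big\rangle-\lambda\,\mathrm{KL}(\pi'_{s_t}\|\pi_{s_t})\Big].\tag{2}$$
For $\lambda>0$ the regularized optimum $\pi^*$ has zero residuals, and (2) gives
$$\operatorname{gap}(\pi)\le H\max_se_\pi(s)+\lambda H\log A.\tag{3}$$

## 3 Uniform Convergence and Its Limits

Two assumptions are in force throughout.

**Assumption 1.** *$\mu:=\min_s\rho(s)>0$.*

**Assumption 2.** *$\lambda(2+\log A)\le1$.*

*Remark 1.* Assumption 1 is the usual exploration condition [5,6]. It gives $d_\pi(s)\ge\mu$, and $\mu=1/S$ for uniform $\rho$. Assumption 2 keeps the entropy bonus on the scale of the rewards, so that $Q_t(a)\in[0,2H]$.

For $z\in\mathbb R^{S\times A}$ we also consider $\hat V^z_n(\pi)=\hat V_n(\pi)+\mu\langle z,\pi\rangle$, whose gradient is $\hat g_\pi+\mu z$. For $u\in\mathcal T$ put
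$$|u_s|_\pi^2=\sum_a\frac{u(s,a)^2}{\pi(a|s)}\ge\|u_s\|_1^2,\qquad F_\pi(\omega)[u]=\sum_sd_\pi(s,\omega)|u_s|_\pi^2.$$

**Lemma 1.** *For $\pi$ of full support, $\nabla^2V(\pi,\omega)=W_\pi(\omega)-\lambda F_\pi(\omega)$ as quadratic forms on $\mathcal T$, where $|W_\pi(\omega)[u]|\le12H^2F_\pi(\omega)[u]$. If $u_s=0$ whenever $e_\pi(s)>\eta$, the population forms satisfy $|W_\pi[u]|\le4H\eta F_\pi[u]$.*

*Proof.* Let $v_t=u(s_t,a_t)/\pi(a_t|s_t)$, which has conditional mean zero given the past. Differentiating $\prod_{t\le k}(1+\epsilon v_t)\,(c_k-\lambda\log(1+\epsilon v_k))$ twice at $\epsilon=0$ gives
$$\nabla^2V(\pi,\omega)[u]=\mathbb E_{\pi,\omega}\sum_k\gamma^k\Big(2c_k\sum_{i<j\le k}v_iv_j-\lambda v_k^2\Big).\tag{4}$$
The last term contributes $-\lambda F_\pi(\omega)[u]$. The first contributes
$$W_\pi(\omega)[u]=2\,\mathbb E_{\pi,\omega}\sum_{i<j}\gamma^jv_i\,\langle u_{s_j},Q_j-\lambda\log\pi_{s_j}\rangle.$$
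For $a\sim\pi_s$ we have $\mathbb P(-\log\pi(a|s)>\log A+x)\le e^{-x}$. Hence $\lambda\log\pi_s$ has $L^2(\pi_s)$ norm at most $1$, and the inner product is at most $3H|u_{s_j}|_\pi$ in absolute value. Next,
$$2\gamma^j|v_i|\,|u_{s_j}|_\pi\le\gamma^{(j-i)/2}\big(\gamma^iv_i^2+\gamma^j|u_{s_j}|_\pi^2\big).$$
Since $\sum_{l\ge1}\gamma^{l/2}\le2H$, the expected sum of these terms is at most $4HF_\pi(\omega)[u]$. This proves the first bound. In the population, $Q_j$ may be replaced by $Q^\pi(s_j,\cdot)$, and the inner product is then at most $\eta|u_{s_j}|_\pi$ in absolute value. □

### 3.1 Uniform Convergence of Objective and Action Values

**Theorem 1.** *Each of the following holds with probability at least $1-\delta$.*

*(a) If $n\ge AH$, then $\sup_{\pi}|\hat V_n(\pi)-V(\pi)|\le CH\sqrt{SAL/n}$.*

*(b) If $\epsilon\in(0,1]$ and $n\ge CSAH^5L/(\mu\epsilon^2)$, then*
$$\sup_{\pi,s,a}\big|\hat q_\pi(s,a)/\hat d_\pi(s)-Q^\pi(s,a)\big|\le\epsilon/(2H),$$
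*and for every $z$, every stationary point of $\hat V_n^z$ has gap at most $\epsilon+4H\|z\|_\infty+\lambda H\log A$.*

These are standard covering bounds in the spirit of [7,8]. For uniform $\rho$, part (a) needs about $S$ seeds and part (b) about $S^2$. The next result shows that this difference is real.

### 3.2 Spurious Local Maxima

**Theorem 2.** *There are constants $c,C,\epsilon_0>0$ and, for each $S=3M+3$, an MDP with two actions, $\gamma=1/2$ and uniform $\rho$, with the following property. Let the seeds be trajectory trees, and suppose*
$$CS\log^2S\le n\le cS\min\{S,\lambda^{-2}\},$$
*where $\lambda=0$ is allowed. With probability $1-o(1)$ as $S\to\infty$, for every $z$ with $\|z\|_\infty\le\lambda$, the objective $\hat V^z_n$ has at least $e^{cS}$ local maximizers with gap at least $\epsilon_0$. No continuous path along which $\hat V_n^z$ is non-decreasing leads from any of them to a policy with gap below $\epsilon_0$.*

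For example, take $\lambda=0$ and $n\approx S^{3/2}$. The two objectives then differ uniformly by $\tilde O(S^{-1/4})$. The population objective has no bad local maximum, while the empirical one has exponentially many.

### 3.3 Proof Sketch

Theorem 1 follows from concentration on a net of policies (Appendix B). In the MDP of Theorem 2, many states can route to one hub. If they decline to, only about $n/S$ seeds visit it. The inferior action at the hub leads to a random pair of states, and sampling noise gives many pairs two locally optimal configurations. When $n/S\ll S$, these configurations can be selected to overfit the seeds of the hub. The inferior action then looks better at the hub, and the other states are right to avoid it. The two configurations are separated by a barrier of relative height $\sqrt{S/n}$, which survives any temperature well below that level (Appendix C).

## 4 Characterizing the Regularized Landscape

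We now state the main result. Let $K=C_0HL$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 3.** *Let $\lambda>0$ and*
$$n\ge\frac{AK^{30}}{\mu\lambda^8}.$$
*With probability at least $1-\delta$, $\hat V_n$ has exactly one stationary point $\hat\pi$ in $\Pi$. It is the global maximizer, its Hessian is negative definite on $\mathcal T$, and*
$$\operatorname{gap}(\hat\pi)\le2\lambda H\log A,\qquad\sum_sd_{\pi^*}(s)\,\chi^2(\hat\pi_s\|\pi^*_s)\le\frac{CH^3SL}{\lambda^2n}.$$

For uniform $\rho$, the number of seeds required per state is polylogarithmic in $S$. No curvature assumption or bound on the parameters is imposed.

*Remark 2.* In the MDP of Theorem 2, for small constant $\lambda$, some policy has an empirical action value that is wrong by a constant until $n$ is of order $S^2$ (see the end of Appendix C). Theorem 3 therefore cannot be deduced from uniform convergence of action values. Overfitted policies still exist, but none of them is stationary.

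The exponents in Theorem 3 are not optimized. A small perturbation gives the optimal dependence on $\lambda$. Fix an action $a_0$ and set $z(s,a_0)=0$. Draw the vectors $(z(s,a))_{a\ne a_0}$ independently of each other and of the seeds, with density proportional to $\exp(-\|\cdot\|_\infty/b)$, where $b=\lambda/(C_1AHL)$.

**Theorem 4.** *There are absolute constants $C_1,C_2$ such that the following holds if $\lambda>0$ and $n\ge C_2AH^5L/(\mu\lambda^2)$. With probability at least $1-\delta$, $\hat V_n^z$ has exactly one stationary point. It is a non-degenerate global maximizer with gap at most $2\lambda H\log A$.*

For uniform $\rho$ and the smallest admissible $\lambda$, the gap is $\tilde O(H^{7/2}\sqrt{SA/n})$.

**Corollary 1.** *Let $A=2$, $\gamma=1/2$, $\rho$ be uniform, and $\lambda$ be at most a small absolute constant. Let $n^*$ be the least sample size from which on, for all MDPs with at most $S$ states and all seed laws, every local maximizer has gap below $\epsilon_0$ with probability at least $3/4$. Then:*

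1. *$n^*=\tilde\Theta(S^2)$ for $\lambda=0$;*
2. *$n^*=\tilde\Theta(S)$ for each fixed $\lambda>0$;*
3. *$n^*=\tilde\Theta(S\min\{S,\lambda^{-2}\})$ for the perturbed objective with $\delta=1/8$, uniformly in $\lambda>0$.*

*Proof.* Each $\|z_s\|_\infty$ has a gamma law with shape $A-1$ and scale $b$, so $\|z\|_\infty\le\lambda$ with probability $1-o(1)$ when $n\ge S$. The upper bounds follow from Theorems 1, 3 and 4. The lower bounds follow from Theorem 2 and the bound $n^*=\Omega(S)$. For the latter, take absorbing states with action rewards $0$ and $1$. When $n\le S/2$, half the states are unvisited. The action there is arbitrary, or is decided by the sign of $z$. □

We prepare the proof of Theorem 3 with four lemmas. Call a state *defective* for $\pi$ if $e_\pi(s)>\eta$. The idea is that a policy with $k$ defective states is described by about $kA$ numbers, which are too few to overfit the seeds that visit those states. We use the scales
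$$\beta=\frac\lambda{K^5},\qquad\eta=\frac{\lambda^2}{K^6},\qquad\xi=\frac{\lambda^2}{K^9},\qquad\xi_1=\frac{\lambda^3}{K^{11}},\qquad\xi_2=\frac{\lambda^4}{K^{12}}.$$
The constants $c,C$ below do not depend on $C_0$.

Let $\mathcal E$ be the event that each state starts at least $n\mu/2$ seeds. It fails with probability at most $Se^{-n\mu/8}$. On $\mathcal E$ we have $\hat d_\pi\ge\mu/2$ for all $\pi$. By (1), every stationary point then lies in $\Pi_0=\{\pi:-\lambda\log\pi\le3H\}$, as does $\pi^*$.

Let $\Pi_U$ consist of the policies in $\Pi_0$ whose set of defective states is $U$. Put $\operatorname{dist}(\pi,\pi')=\|\log(\pi/\pi')\|_\infty$. A *box* is a closed ball of radius $\beta$ in this distance, centered in $\Pi_0$. Boxes are convex, and on a box $0\le g_\pi(s,a,\omega)\le6Hd_\pi(s,\omega)$.

**Lemma 2.** *If $|U|=k$, then $\Pi_U$ is covered by at most $e^{CkAL}$ boxes centered in $\Pi_U$. The box centered at $\pi^*$ covers $\Pi_\emptyset$.*

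*Proof.* Classify policies by their log-probabilities on $U$, rounded to a grid of mesh $1/n$. There are at most $e^{CkAL}$ classes. Let $\pi,\pi'$ belong to one class. The inner product in (2) is at most $\eta$ off $U$, and at most $10H/n\le\eta$ on $U$. By symmetry, $\|Q^\pi-Q^{\pi'}\|_\infty\le H\eta$. For $s\notin U$ it follows that $\lambda\operatorname{osc}\log(\pi_s/\pi'_s)\le4H\eta$. The range of a log-ratio of probability vectors straddles zero, so its oscillation bounds its sup norm. Each class thus has diameter at most $\beta$. □

For the next three lemmas, fix $U$ with $|U|=k$ and a box $\mathcal B$ centered at $\pi_0\in\Pi_U$. Write
$$d_0=d_{\pi_0},\qquad\bar d=d_0+\mu,\qquad|u_s|=|u_s|_{\pi_0},\qquad\|u\|^2=\sum_s\hat d_0(s)|u_s|^2.$$
Call a sample *good* if it satisfies $\mathcal E$ and there is a subspace $\mathcal T_0\subseteq\mathcal T$ of codimension at most $2kA$ such that
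$$\nabla^2\hat V_n(\pi)[u]\le-\tfrac\lambda4\|u\|^2\qquad\text{for all }\pi\in\mathcal B,\ u\in\mathcal T_0.\tag{5}$$

**Lemma 3.** *For $k\ge0$, the probability that $\mathcal E$ holds and the sample is not good is at most $e^{-(kA+1)K}$.*

*Proof.* Work on the tangent vectors that vanish on $U$, with inner product $F_{\pi_0}$. Put $D=F_{\pi_0}(\omega)$ and $X=(W_{\pi_0}(\omega)-\frac\lambda2D)/(13H^2)$. Then $\mathbb ED=I$ and $\operatorname{tr}D\le AH/\mu$. By Lemma 1, $-D\preceq X\preceq D$ and $\mathbb EX\preceq-tI$ with $t=\lambda/(52H^2)$.

Apply Lemma 7 with $j=kA+1$. Outside an event of the stated probability, $\hat X\preceq0$ on a subspace of further codimension at most $kA$. On this subspace $\nabla^2\hat V_n(\pi_0)[u]\le-\frac\lambda2\|u\|^2$. On $\mathcal E$, Lemma 8(ii) shows that the Hessian changes by at most $(3\lambda/K)\|u\|^2$ over $\mathcal B$. □

For $k\ge1$ set $\ell=kAK^3/\eta^2$.

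**Lemma 4.** *Let $k\ge1$ and fix a good sample. Let $\mathcal X$ be the set of policies in $\mathcal B$ that are stationary for some sample obtained from it by replacing at most $2\ell$ seeds. Then $\mathcal X$ has a partition into at most $e^{CkAL}$ sets of diameter at most $\xi$.*

*Proof.* All hats refer to the fixed sample. For $\pi\in\mathcal X$, the bound on $g_\pi$ and the assumption on $n$ give
$$\sum_s\operatorname{osc}\hat g_\pi(s,\cdot)\le24H^2\ell/n\le k\mu\xi_2.$$
So there is a set $U'$ of at most $k$ states outside which $\operatorname{osc}\hat g_\pi(s,\cdot)\le\mu\xi_2$. The sum of the squared oscillations outside $U'$ is at most $k\mu^2\xi_2^2$. Partition $\mathcal X$ according to $U'$. We refine this partition three times, each time by a factor of at most $e^{CkAL}$.

*Step 1: closeness in $\|\cdot\|$.* Let $\mathcal T_1$ consist of the vectors of $\mathcal T_0$ that vanish on $U'$. Its codimension is at most $3kA$. Since $\mathcal B$ has $\|\cdot\|$-diameter at most $\sqrt H$, we can refine so that the projection of each part onto $\mathcal T_1^\perp$ has diameter at most $n^{-2}$.

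For $\pi,\pi'$ in one part, write $u=\pi'-\pi=u_1+u_2$ with $u_1\in\mathcal T_1$ and $\|u_2\|\le n^{-2}$. By Lemmas 1 and 8(ii), the Hessian has operator norm at most $14H^2$ on $\mathcal B$. Integrating it along the segment and using (5),
$$\tfrac\lambda4\|u_1\|^2-14H^2n^{-2}\|u_1\|\le\langle\hat g_\pi-\hat g_{\pi'},u_1\rangle\le3\xi_2\sqrt{k\mu}\,\|u_1\|.$$
The second inequality is Cauchy–Schwarz together with $\hat d_0\ge\mu/2$. Since $\xi_2/\lambda=\xi_1/K$, we obtain
$$\|\pi'-\pi\|\le\xi_1\sqrt{k\mu}.\tag{6}$$

*Step 2: closeness at every state.* By (6), two members of a part differ by more than $\xi_1$ in $\ell_1$ norm at no more than $2k$ states. Fix one member. Classify the others by this exceptional set and by their log-probabilities on it, rounded to mesh $n^{-2}$. Within each new part, $\max_s\|\pi_s'-\pi_s\|_1\le2\xi_1$.

*Step 3: closeness of log-probabilities.* For $\pi,\pi'$ in one part, take $w$ from the empirical version of Lemma 8(iii). By (6), at most $k$ states have $w(s)>K\xi_1\hat d_0(s)$. At every other state outside $U'$, the same lemma gives
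$$\lambda\hat d_\pi(s)\operatorname{osc}\log(\pi_s'/\pi_s)\le2\mu\xi_2+CHK\xi_1\hat d_0(s).$$
Lemma 8(i) gives $\hat d_\pi\ge\hat d_0/3$. The oscillation is therefore at most $CHK\xi_1/\lambda\le\xi/2$, with at most $2k$ exceptional states. Refining as in Step 2 yields parts of diameter at most $\xi$. □

**Lemma 5.** *For $k\ge1$, the probability that the sample is good and has a stationary point in $\mathcal B\cap\Pi_U$ is at most $e^{-kAK}$.*

*Proof.* At the cost of a factor $A^{2k}$, fix for each $s\in U$ the ordered pair of actions $a_s,a_s'$ that attains the residual. Define
$$f(\pi,\omega)=\frac1k\sum_{s\in U}\frac{g_\pi(s,a_s,\omega)-g_\pi(s,a_s',\omega)}{\bar d(s)},\qquad\psi(\omega)=\frac1k\sum_{s\in U}\frac{\bar d(s,\omega)}{\bar d(s)}.$$
Then $\mathbb E\psi=1$ and $0<\psi\le H/(k\mu)$. By Lemma 8, on $\mathcal B$ the ratio $f/\psi$ is bounded by $12H$ and is $2K^2$-Lipschitz in $\operatorname{dist}$. The stationary point in question satisfies
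$$\hat f(\pi)=0,\qquad\mathbb Ef(\pi,\omega)\ge\eta/5,\tag{7}$$
where the expectation is over a fresh seed. The inequality uses $d_\pi\ge\bar d/5$, from Lemma 8(i).

By Lemma 6, $\hat\psi\in[1/2,3/2]$ except with probability $2e^{-nk\mu/(32H)}$. Let $E_1$ be the event that this holds, the sample is good, and some stationary point in $\mathcal B$ satisfies (7).

Select each index $i$ independently with probability $\ell\psi(\omega_i)/n\le1$. Let $\mathcal I$ be the selected set, and put
$$\Sigma(\pi)=\sum_{i\in\mathcal I}f(\pi,\omega_i)/\psi(\omega_i).$$
Condition on a sample in $E_1$ and fix a witness $\pi$. Then $\Sigma(\pi)$ has mean $\ell\hat f(\pi)=0$ and variance at most $CH^2\ell$. Also, $|\mathcal I|$ has mean $\ell\hat\psi$ and variance at most $2\ell$. Since $\ell\eta^2\ge K^3$, Chebyshev's inequality shows that with probability at least $1/2$,
$$\ell/4\le|\mathcal I|\le2\ell,\qquad\Sigma(\pi)\le\eta|\mathcal I|/20.\tag{8}$$
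Let $E_2$ be the event that the sample is good and some stationary point in $\mathcal B$ satisfies (7) and (8). We have shown that $\mathbb P(E_1)\le2\mathbb P(E_2)$.

Now condition instead on $\mathcal I$, with $\ell/4\le|\mathcal I|\le2\ell$, and on the unselected seeds. The selected seeds are independent with law $\psi\,d\mathbb P$. Under this law, $f(\pi,\cdot)/\psi$ has mean $\mathbb Ef(\pi,\omega)$.

If no values of the selected seeds make the sample good, then $E_2$ is impossible. Otherwise fix one good completion and apply Lemma 4 to it. The resulting set $\mathcal X$ contains the stationary points in $\mathcal B$ of *every* completion. In each part choose a representative with $\mathbb Ef\ge\eta/5$, if there is one. The representatives do not depend on the actual selected seeds.

On $E_2$, some representative $\pi'$ has
$$\Sigma(\pi')/|\mathcal I|\le\eta/20+2K^2\xi\le\eta/10.$$
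By Hoeffding's inequality and a union bound, this has probability at most $\exp(CkAL-c\ell\eta^2/H^2)\le e^{-2kAK}$. Collecting the factors proves the lemma. □

*Proof of Theorem 3.* Apply Lemmas 3 and 5 to all nonempty sets $U$ and all boxes of Lemma 2. The total failure probability is at most $\sum_{k\ge1}2S^ke^{CkAL-kAK}\le\delta/4$. Outside these events, on $\mathcal E$, every stationary point belongs to $\Pi_\emptyset$, and hence to the box centered at $\pi^*$.

By Lemma 3 with $k=0$, inequality (5) holds on that box for all $u\in\mathcal T$, except with probability $e^{-K}$. So $\hat V_n$ is strongly concave there and has at most one stationary point. Its global maximizer $\hat\pi$ is stationary, so it has exactly one. The gap bound follows from (3).

For the distance bound, take $\pi_0=\pi^*$. Apply Lemma 6 with $D=d_0(s,\omega)/d_0(s)$ to $X=D$ and to
$$X=\frac{g_{\pi^*}(s,a,\omega)-g_{\pi^*}(s,a',\omega)}{6Hd_0(s)},$$
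which has mean zero. Except with probability $\delta/4$, all states satisfy $\hat d_0(s)\ge d_0(s)/2$ and $\operatorname{osc}\hat g_{\pi^*}(s,\cdot)\le C\sqrt{H^3d_0(s)L/n}$. For $u=\hat\pi-\pi^*$, (5) and Cauchy–Schwarz give
$$\tfrac\lambda4\|u\|^2\le\langle\hat g_{\pi^*},u\rangle\le C\sqrt{H^3SL/n}\,\|u\|.$$
This proves the last claim. The failure probabilities, including that of $\mathcal E$, sum to at most $\delta$. □

## 5 Conclusion

A uniformly accurate empirical objective can have exponentially many bad local maxima. Excluding them takes quadratically many seeds in the number of states without regularization, and nearly linearly many with entropy regularization. In the latter case, every method whose limit points are stationary converges to the same policy.

Our bounds count seeds, and they do not address the number of replays or the running time. We have not shown that the dependence on $A$ or $H$ is tight. Whether the $\lambda^{-2}$ rate holds without perturbation also remains open.

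## A Technical Lemmas

In Lemmas 6 and 7, $X$ and $D$ are symmetric $p\times p$ functions of a seed, with $-D\preceq X\preceq D$ and $\mathbb ED\preceq I$. Writing $X=D^{1/2}YD^{1/2}$ with $\|Y\|_{op}\le1$ shows that $X^2\preceq\|D\|_{op}D$, and that the nuclear norm of $X$ is at most $\operatorname{tr}D$.

**Lemma 6.** *Suppose $\|D\|_{op}\le R$. Let $\tilde{\mathbb P}$ be the law of the sample reweighted by a positive function whose logarithm changes by at most $\sigma\le1$ when one seed is replaced. For $0<t\le1$,*
$$\tilde{\mathbb P}\big(\|\hat X-\mathbb EX\|_{op}\ge t+2\sigma\big)\le2p\,e^{-nt^2/(8R)}.$$
*The original law is the case $\sigma=0$.*

*Proof.* The matrix Freedman inequality [22] states that a symmetric $p\times p$ martingale started at zero, with increments of norm at most $R'$ and predictable quadratic variation at most $vI$, reaches largest eigenvalue $x$ with probability at most $p\exp(-x^2/(2v+2R'x/3))$.

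Under $\tilde{\mathbb P}$, the law of $\omega_i$ given the earlier seeds has density in $[e^{-\sigma},e^\sigma]$ with respect to the seed law. So the conditional mean of $X(\omega_i)$ is within $2\sigma$ of $\mathbb EX$, and its conditional second moment is at most $3RI$. Apply the inequality to both signs of the centered sum, with $R'=2R$, $v=3nR$ and $x=nt$. □

**Lemma 7.** *Suppose $\operatorname{tr}D\le R$. For $j\ge1$ and $0<t\le1$, the probability that $\hat X-\mathbb EX$ has at least $j$ eigenvalues in $[t,\infty)$ is at most $2p^je^{-jnt^2/(8R)}$.*

*Proof.* Assume $j\le p$. Let $\Gamma(X)$ act on the exterior power $\wedge^j\mathbb R^p$ by
$$\Gamma(X)(v_1\wedge\dots\wedge v_j)=\sum_iv_1\wedge\dots\wedge Xv_i\wedge\dots\wedge v_j.$$
The map $\Gamma$ is linear. The eigenvalues of $\Gamma(X)$ are the sums of $j$ eigenvalues of $X$ with distinct indices. Thus $\Gamma$ preserves the semidefinite order, $\Gamma(I)=jI$, and $\|\Gamma(D)\|_{op}\le R$. Apply Lemma 6 to $\Gamma(X)/j$ and $\Gamma(D)/j$. □

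**Lemma 8.** *In the setting of Theorem 3, let $\pi,\pi'$ lie in the box centered at $\pi_0$, and put $u=\pi'-\pi$. The following hold for one seed, for the sample average, and for the population.*

*(i) $d_0/2-n^{-5}\le d_\pi\le2d_0+n^{-5}$.*

*(ii) $|\nabla^2V(\pi)[y]-\nabla^2V(\pi_0)[y]|\le(\lambda/K)\sum_s\bar d(s)|y_s|^2$ for all $y\in\mathcal T$.*

*(iii) There is $w\ge0$ with $\sum_sw(s)^2/d_0(s)\le\frac12K^2\sum_sd_0(s)|u_s|^2$, where $0/0=0$, such that*
$$\Big|g_\pi(s,a)-g_{\pi'}(s,a)-\lambda d_\pi(s)\log\frac{\pi'(a|s)}{\pi(a|s)}\Big|\le6Hw(s)+CH^2\bar d(s)\max_x\|u_x\|_1.$$

*(iv) $|g_\pi(s,a)-g_{\pi'}(s,a)|\le K^2\bar d(s)\operatorname{dist}(\pi,\pi')$.*

*Proof.* It suffices to treat one seed. Averaging preserves all the claims, since $w^2/d$ is jointly convex. Let $T=\lceil20HL\rceil$, so that $CH\sum_{t\ge T}(t+1)^2\gamma^t\le n^{-5}$. Let $p_\pi(h)$ be the probability of reaching node $h$. Up to depth $T$, the ratio $p_\pi/p_{\pi_0}$ lies in $[e^{-T\beta},e^{T\beta}]\subset[1/2,2]$. This proves (i).

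For $v_t=y(s_t,a_t)/\pi_0(a_t|s_t)$, Cauchy–Schwarz gives
$$\mathbb E_{\pi_0,\omega}\sum_{t<T}\gamma^t\Big(\sum_{j\le t}|v_j|\Big)^2\le TH\sum_sd_0(s)|y_s|^2.\tag{9}$$
Compare (4) at $\pi$ and at $\pi_0$. In the terms with $k<T$, each product $p_\pi v_iv_j$ changes by a relative amount at most $CT\beta$. The factor $c_k\in[0,5H]$ changes by at most $\lambda\beta$. By (9), these terms change in total by at most $CH^2T^2\beta\sum_sd_0(s)|y_s|^2$, and $CH^2T^2\beta\le\lambda/K$. The remaining terms contribute at most $n^{-5}\max_s|y_s|^2$. This proves (ii).

For (iii), take $y=u$ and define
$$w(s)=2\,\mathbb E_{\pi_0,\omega}\sum_{t<T}\gamma^t\mathbf 1\{s_t=s\}\sum_{j<t}|v_j|.$$
Cauchy–Schwarz and (9) give the stated bound on $w$, as $4TH\le K^2/2$. Telescoping the path probabilities gives
$$\sum_{h\text{ labeled }s}\gamma^{|h|}|p_\pi(h)-p_{\pi'}(h)|\le w(s)+n^{-5}\max_x\|u_x\|_1=:w'(s).$$
On the box, $\lambda$ times the entropy is $4H$-Lipschitz in $\ell_1$ norm. The Bellman recursion on the tree therefore shows that each $Q_t(a)$ changes by at most $6H^2\max_x\|u_x\|_1$. Hence
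$$|d_\pi-d_{\pi'}|\le w',\qquad|q_\pi-q_{\pi'}|\le2Hw'+6H^2d_\pi\max_x\|u_x\|_1.$$
Substituting into (1), with $\lambda|\log\pi'|\le4H$, proves (iii).

Finally, $|u|/\pi_0\le2\operatorname{dist}(\pi,\pi')$ entrywise. So $w\le4Td_0\operatorname{dist}(\pi,\pi')$ and $\|u_x\|_1\le2\operatorname{dist}(\pi,\pi')$, and (iv) follows from (iii). □

## B Proof of Theorem 1

Suppose two policies differ by at most $\alpha$ in $\ell_1$ norm at every state. Their laws of the first $t$ actions differ by at most $t\alpha$, and their entropies by at most $C\sqrt{A\alpha}$. So $V$, $d$ and $q$ differ by at most $CH^3\sqrt{A\alpha}$ for every seed. It therefore suffices to prove the concentration bounds on a net of mesh $n^{-C}$, which has at most $e^{CSAL}$ points.

Part (a) follows from Hoeffding's inequality, since $V(\pi,\omega)\in[0,2H]$.

For part (b), apply Lemma 6 with $D=d_\pi(s,\omega)/d_\pi(s)$, $R=H/\mu$ and $t=c\epsilon/H^2$. Use it for $X=D$ and for the centered variable
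$$X=\frac{q_\pi(s,a,\omega)-d_\pi(s,\omega)Q^\pi(s,a)}{2Hd_\pi(s)}.$$
A union bound gives $\hat d_\pi\ge d_\pi/2$ and the claimed accuracy for all $\pi$. At a stationary point of $\hat V_n^z$, dividing the stationarity condition at $s$ by $\hat d_\pi(s)\ge\mu/2$ yields
$$\langle\pi_s'-\pi_s,\,Q^\pi(s,\cdot)-\lambda\log\pi_s\rangle\le\epsilon/H+4\|z\|_\infty$$
for all $\pi'$. Now apply (2). □

## C Proof of Theorem 2

**The MDP.** The states are a hub, $M$ routers, $M$ pairs $(x_j,y_j)$, a prize and an absorbing sink. Unspecified rewards are zero. The small constant $\Delta>0$ is fixed below.

- At a router, *stop* pays $\gamma^4(\frac12+\Delta)$ and leads to the sink. *Go* leads to the hub.
- At the hub, *safe* pays $\gamma^3(\frac12+2\Delta)$ and leads to the sink. *Gamble* leads to a uniformly random $x_j$.
- Both actions at $x_j$ lead to $y_j$. Both actions at $y_j$ lead to the prize or the sink with equal probability.
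- The prize pays $1$ and leads to the sink.

Gambling has value $\gamma^3/2$, so the optimal policy plays *go* and *safe*. A policy that stops with probability at least $1/2$ at every router has gap at least $\epsilon_0:=\gamma^4\Delta/8$.

Put $m=n/S$. With probability $1-o(1)$, every state starts between $m/2$ and $2m$ seeds. Condition on such starting states. A seed starting at a router, the hub or some $x_j$ can reach exactly one pair. It carries four independent fair bits $\tau_i(a,a')$, indicating whether the actions $a,a'$ at that pair win the prize. A seed starting at $y_j$ carries two such bits $\tau_i(a')$.

**Stable cells.** Up to an additive constant, the seeds starting in pair $j$ contribute $\sum_{a,a'}\pi(a|x_j)\pi(a'|y_j)G_j(a,a')$ to the reward part of $n\hat V_n$, where
$$G_j(a,a')=\gamma^2\sum_{i\text{ starts at }x_j}\big(\tau_i(a,a')-\tfrac12\big)+\gamma\sum_{i\text{ starts at }y_j}\big(\tau_i(a')-\tfrac12\big).$$
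Call a cell $(a,a')$ *stable* if $\max|G_j|\le\sqrt m/\kappa$ and its entry exceeds the other entry in its row, and the other entry in its column, by at least $\kappa\sqrt m$.

As $m\to\infty$, the limit laws of $G_j/\sqrt m$ lie in a compact family of non-degenerate Gaussians on $\mathbb R^4$. Under each, the largest entry is almost surely unique. With probability bounded below, both diagonal entries exceed both off-diagonal entries. We can thus fix $p_0,\kappa\in(0,1)$ such that, for large $m$, a pair has two stable cells with probability at least $p_0$, and none with probability at most $p_0/100$. Set $\Delta=p_0/20$ and $\alpha=\min\{\kappa^2/8,p_0/1000\}$.

The tables $G_j$ are independent. With probability $1-o(1)$, a fraction at least $0.9p_0$ of the pairs have two stable cells, and a fraction at most $p_0/50$ have none. For small $c$ we have $2m\le p_0M/10$. With probability $1-o(1)$, no pair is then reached by more than $\log S$ of the seeds starting at the hub.

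**Choosing cells.** If a pair has one stable cell, choose it. If it has two and is reached by a hub seed, choose one with the larger bit in the first such seed. If it has two and is reached by no hub seed, toss a fair coin.

Give a hub seed the score equal to its bit at the chosen cell, or $0$ if its pair has no stable cell. The maximum of two fair bits has mean $3/4$. Given the tables and the earlier hub seeds, the score therefore has mean at least
$$\tfrac12(1-p_0/50)+\tfrac14(0.8p_0)=\tfrac12+0.19p_0.$$
By Azuma's inequality, the average score is at least $\frac12+0.15p_0$ with probability $1-o(1)$.

Score router seeds in the same way, except that a pair without stable cells scores $1$. These seeds are independent of the chosen cells, so the mean score is at most $\frac12+0.01p_0$. By Hoeffding's inequality, with probability $1-o(1)$ the average at every router is at most $\frac12+0.02p_0$. By Markov's inequality, with probability $1-o(1)$ over the seeds this holds for at least half of the coin outcomes. There are at least $0.8p_0M$ coins.

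**The traps.** For each such outcome, let $\mathcal R$ be the compact set of policies that give

- probability at least $1-\alpha$ to each of the two actions of every chosen cell,
- probability at least $1-\alpha$ to *gamble*, and
- probability at least $1-1/n$ to *stop* at every router.

We claim that whenever one of these constraints is tight, $n\hat V_n^z$ has positive derivative in the constrained probability.

On $\mathcal R$, the router seeds reach the hub with total weight at most $1$. So $n\hat d_\pi(s)\le Cm$ at each constrained state. By (1), entropy and $z$ contribute at most $Cm\lambda\log(1/\alpha)$ in absolute value to the derivative at a pair or the hub. At a router they contribute at most $Cm\lambda\log n$. The reward contributions are at least
$$\begin{aligned}&(1-\alpha)\kappa\sqrt m-2\alpha\sqrt m/\kappa-\log S-1&&\text{at a pair},\\&\tfrac m2\gamma^3(0.05p_0-2\alpha)-1&&\text{at the hub},\\&\tfrac m2\gamma^4(0.03p_0-3\alpha)&&\text{at a router}.\end{aligned}$$
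The hypotheses give $\log S\le\sqrt{m/C}$, $\lambda\le\sqrt{c/m}$ and $\log n\le2\log S$. The claim follows once the constants in the theorem are chosen suitably.

The maximum over $\mathcal R$ therefore strictly exceeds every value on its constraint faces. A maximizer is a local maximizer in $\Pi$, and no non-decreasing path from it leaves $\mathcal R$. All policies in $\mathcal R$ have gap at least $\epsilon_0$, and different coin outcomes give disjoint sets $\mathcal R$. □

The choice of cells did not use the condition $n\le cS/\lambda^2$. For $CS\log^2S\le n\le cS^2$, every policy in $\mathcal R$ thus overestimates the value of *gamble* by at least $c-C\lambda$. This justifies Remark 2.

## D Proof of Theorem 4

Put $p=A-1$, $\eta'=\lambda/(16H)$ and $\delta'=\delta/100$. We choose $C_1$ large, and then $C_2$ large in terms of $C_1$. Let $\nu$ be the density of $z_s$ on $\mathbb R^p$, so that $\nu(0)=1/(p!(2b)^p)\le n^p$.

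Use the logits $\theta(s,a)=\log(\pi(a|s)/\pi(a_0|s))$ for $a\ne a_0$. Stationarity is the equation $Z(\theta)=z$, where
$$Z(s,a)=\frac{\hat g_\pi(s,a_0)-\hat g_\pi(s,a)}\mu=\frac{\hat d_\pi(s)}\mu\big(\lambda\theta(s,a)+\text{a term in }[-2H,2H]\big).\tag{10}$$
Call $s$ *calm* if $e_\pi(s)\le\eta'$. At a calm state, $\lambda\operatorname{osc}\log\pi_s\le3H$.

**Step 1: a majorant of the Jacobian.** For a set $G$ of states, let $M_G$ represent $-(4/\lambda)\nabla^2\hat V_n$ on the tangent vectors supported on $G$, relative to the population inner product $F_\pi$. The derivative of $\theta_s$ with respect to $(\pi(a|s))_{a\ne a_0}$ is the matrix of the form $|u_s|_\pi^2$. Hence
$$\det\frac{\partial Z_G}{\partial\theta_G}=\det M_G\prod_{s\in G}\Big(\frac{\lambda d_\pi(s)}{4\mu}\Big)^p.$$
Define $J_G$ by replacing each eigenvalue $x$ of $M_G$ in this formula by $\max\{1,|x|\}$. Then $J_G$ bounds the absolute Jacobian, with equality if $M_G\succeq I$. Lemma 1 gives $\|M_G\|_{op}\le n$. Cauchy interlacing, applied separately to positive and negative eigenvalues, gives
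$$J_G\le n^{3p|U|}J_{G\setminus U}\qquad(U\subseteq G).\tag{11}$$

Let $\phi_G=J_G\prod_{s\in G}\nu(Z_s)$, and fix a $\theta$ at which all states of $G$ are calm. Replacing one seed changes $M_G$ by at most $CAH^3/(\lambda\mu n)$ in nuclear norm. By Lidskii's inequality [23], this bounds the total displacement of the ordered eigenvalues, and hence the change in $\log J_G$. The replacement changes $\sum_{s\in G}\|Z_s\|_\infty$ by at most $10H^2/(\mu n)$. So Lemma 6 applies to the law reweighted by $\phi_G$, with
$$\sigma\le\frac{CC_1AH^3L}{\lambda\mu n}\le\frac\lambda{1000H^2}.$$

**Step 2: degree.** Fix $G$ and the logits outside $G$. Call a solution $\theta_G$ of $Z_G=z_G$ *tame* if all states of $G$ are calm and $M_G\succeq I$. Call it *wild* otherwise.

On $\mathcal E$, (10) gives $\langle Z_G,\theta_G\rangle/\|\theta_G\|_2\to\infty$ as $\|\theta_G\|_2\to\infty$. So $Z_G$ is proper and has degree one. By Sard's theorem, almost surely there are finitely many solutions and their Jacobian signs sum to one [24]. Tame solutions have positive sign. If $N_t$ and $N_w$ are the expected numbers of tame and wild solutions, counted on $\mathcal E$, then
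$$N_t\le1+N_w.\tag{12}$$
By the area formula, each expectation is the integral over $\theta_G$ of the expected absolute Jacobian times $\prod_{s\in G}\nu(Z_s)$ and the relevant indicators. Define
$$\Lambda=\int_{\text{all of }G\text{ calm}}\mathbb E\phi_G\,d\theta_G,$$
with $\Lambda=1$ for $G=\emptyset$. Let $\Lambda^*$ be its supremum over $G$ and the fixed logits. It is finite, because the domain and the integrand are uniformly bounded.

**Step 3: calm points.** If all of $G$ is calm, Lemma 1 gives $\mathbb EM_G\succeq3I$. Apply Lemma 6 under the reweighted law to the single-seed Hessian divided by $13H^2$, with $R=H/\mu$ and $t=\lambda/(52H^2)$. Apply it also to $\mathbf 1\{s_0=s\}/\rho(s)$, with $t=1/4$. With reweighted probability at least $1-\delta'$, both $M_G\succeq I$ and $\mathcal E$ hold. Hence $N_t\ge\Lambda/2$, and calm points contribute at most $\delta'\Lambda$ to $N_w$.

**Step 4: other points.** Fix $\theta$ at which the non-calm states of $G$ form a set $U$ of size $k\ge1$. Reweight by $\phi_{G\setminus U}$, and put $Y=\sum_{s\in U}\|Z_s\|_\infty$. For $s\in U$ let $a_s,a_s'$ attain the residual, and let $\kappa_s=2H+\lambda\operatorname{osc}\log\pi_s\le4H+e_\pi(s)$. Define
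$$X=\frac1k\sum_{s\in U}\frac{g_\pi(s,a_s,\omega)-g_\pi(s,a_s',\omega)}{\kappa_sd_\pi(s)},\qquad D=\frac1k\sum_{s\in U}\frac{d_\pi(s,\omega)}{d_\pi(s)}.$$
Then $|X|\le D\le H/(k\mu)$, $\mathbb EX\ge\eta'/(5H)$ and $Y\ge kH\hat X$. Lemma 6 with $t=\eta'/(20H)$ gives $Y\ge k\eta'/10$, except with reweighted probability $2e^{-C_1kAL}$. On $\mathcal E$, (10) also gives $Y\ge\frac12\sum_{s\in U}(\lambda\|\theta_s\|_\infty-2H)_+$. Using each bound for one half of the exponent,
$$\tilde{\mathbb E}\Big[\mathbf 1_{\mathcal E}\prod_{s\in U}\nu(Z_s)\Big]\le3n^{pk}e^{-cC_1kAL}\prod_{s\in U}\exp\Big(-\frac{(\lambda\|\theta_s\|_\infty-2H)_+}{4b}\Big).$$
Each factor in the last product has integral at most $((4H+8bp)/\lambda)^p\le n^p$. Now use (11), and integrate first over $\theta_{G\setminus U}$ and then over $\theta_U$. The non-calm points contribute to $N_w$ at most
$$\Lambda^*\sum_{k\ge1}3S^kn^{5pk}e^{-cC_1kAL}\le\delta'\Lambda^*.$$

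**Step 5: conclusion.** Steps 3 and 4 give $N_w\le2\delta'\Lambda^*$. By (12), $\Lambda/2\le1+2\delta'\Lambda^*$. Taking the supremum yields $\Lambda^*\le4$.

Take $G$ to be the whole state space. The probability that $\mathcal E$ fails or a wild solution exists is at most $Se^{-n\mu/8}+8\delta'\le\delta$. Otherwise all solutions have positive sign, so there is exactly one. It is tame, and hence a non-degenerate maximum. It is the global maximizer, because that maximizer is stationary. All its states are calm, so (3) gives the gap bound. □
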